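# A square root law for weighted cuts in directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the weighted cut of Meilă and Pentney can be minimized in polynomial time. Let $N$ be the volume of the graph, in units of its lightest node. We give an algorithm that finds exactly $K$ clusters whose weighted cut is within a factor $O(K^{3/2}\sqrt{N\log n})$ of the optimum. We show that for every $\varepsilon>0$ and every large enough constant $K$, a factor $N^{1/2-\varepsilon}$ is NP-hard to achieve, even on unweighted citation graphs. For symmetric affinities a logarithmic factor is possible. Two clusters are an exception to the law: there we obtain a factor $O(n^{1/3}\log n)$ for all node weights.

## 1 Introduction

Cut criteria describe a cluster as a set of nodes with few outgoing links relative to its size. For symmetric affinities, such criteria can be optimized up to logarithmic factors. Citations, hyperlinks and transactions are not symmetric, and replacing their matrix $A$ by $A+A^T$ discards information.

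Meilă and Pentney [14] proposed to keep the directions and minimize a *weighted cut*, $WCut$, in which the user chooses the node weights. They relaxed this problem to a symmetric eigenproblem, observed that the directed and undirected problems then look alike, and asked how the weights should be chosen. Their algorithm is justified when the relaxation is nearly tight. This leaves open whether the criterion can be minimized in general, even approximately, by any efficient method.

Here we answer this question for every weighting in their list, once the number of clusters is a large enough constant. With stationary weights, the problem is an undirected one. With uniform weights, the best approximation ratio is $n^{1/2}$, and with out-degree weights it is $n$, up to an arbitrarily small change in the exponent. We also show that if every link is reciprocated within a factor $\beta$, the loss of about $\beta$ incurred by symmetrization is unavoidable in the worst case.

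## 2 The weighted cut and its approximation ratio

Let $A$ be a non-negative rational $n\times n$ matrix with out-degrees $D_i=\sum_jA_{ij}$, and let $T_i>0$ be rational volume weights. The row weights $T'$ of [14] are absorbed into $A$. For $S\subseteq[n]$ write
$$T(S)=\sum_{i\in S}T_i,\qquad \mathrm{out}(S)=\sum_{i\in S,\,j\notin S}A_{ij},\qquad \mathrm{in}(S)=\mathrm{out}([n]\setminus S),$$
and $\delta(S)=\mathrm{out}(S)+\mathrm{in}(S)$. A partition $\mathcal C$ into $K\ge2$ nonempty clusters has
$$WCut(\mathcal C)=\sum_{k=1}^K\frac{\mathrm{out}(C_k)}{T(C_k)}.\tag{2.1}$$
We denote the minimum by $OPT$. An algorithm has *ratio* $f$ if it returns $K$ clusters with $WCut\le f\cdot OPT$. We scale $T$ so that $\min_iT_i=1$, and put $N=T([n])\ge n$.

A *citation matrix* is a 0/1 matrix that is strictly upper triangular except for $A_{nn}=1$. The last experiment of [14] uses a matrix of this kind.

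**2.1 Examples of weighted cuts.** Besides the criteria based on a stationary distribution, [14] lists three others:

- the *average cut*, with $T_i=1$;
- the *uniform evasion probability*, with $T_i=1$ and $A$ replaced by $D^{-1}A$;
- *WNCut*, with $T_i=D_i$.

We call these the *three criteria*. For the first two, $N=n$.

**Theorem 2.1. (The square root law)**

*(a) A deterministic polynomial time algorithm has ratio $O(K^{3/2}\sqrt{N\log n})$ for all $A$, $T$ and $K$.*

*(b) For every $\varepsilon>0$ there is $K_0$ such that, for every fixed $K\ge K_0$, it is NP-hard to approximate $OPT$ within $N^{1/2-\varepsilon}$. This holds on citation matrices, for each of the three criteria.*

*(c) Suppose $NP\not\subseteq BPP$. On the same inputs, ratio $N^c$ is impossible in polynomial time for every fixed $K\ge4$, where $c>0$ is an absolute constant. If the Small Set Expansion Hypothesis also holds, ratio $N^{1/2-\varepsilon}$ is impossible for every fixed $K\geq3$ and $\varepsilon>0$.*

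*(d) For $K=2$, a deterministic polynomial time algorithm has ratio $O(n^{1/3}\log n)$ for all $A$ and $T$. Under the Exponential Time Hypothesis, ratio $n^{1/(\log\log n)^{c'}}$ is impossible for some constant $c'$, even for the average cut.*

Table 1 collects these bounds together with further ones proved along the way.

Table 1: Approximation ratios for fixed $K$. The last column holds for $K\ge K_0(\varepsilon)$.

| Criterion | Polynomial time | NP-hard |
|---|---|---|
| Symmetric $A$, or stationary weights with or without teleporting | $O(\log n)$ | |
| Average cut, uniform evasion probability | $O(\sqrt{n\log n})$ | $n^{1/2-\varepsilon}$ |
| *WNCut* | $O(n)$ | $n^{1-\varepsilon}$ |
| Average cut with $A_{ij}\le\beta A_{ji}$ for all $i,j$ | $O(\beta\log n)$ | $\beta^{1-\varepsilon}$, at $\beta=\Theta(\sqrt n)$ |

## 3 A hardness bound for *WCut*

A small cluster pays for its outgoing links. Its incoming links are charged to the clusters they come from, and cost little if those clusters are large. Small clusters can therefore be made to compete for the nodes they point to.

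**3.1 The construction.** Let $k=K-1\ge2$. A *system* consists of a $k$-partite graph $\Gamma$ with parts $V_1,\dots,V_k$ and, for each $j$, a list of $M$ subsets of $V_j$. These subsets are called *bundles*, and repetitions are allowed. Put $m=k+|E(\Gamma)|$. For $h\le k$, let $\mathrm{val}_h$ be the largest $y$ such that some independent set of $\Gamma$ contains at least $y$ bundles from each of $h$ lists.

From a system we build an unweighted directed graph with three kinds of nodes.

- There is a *token* for each edge of $\Gamma$ and for each list. All $m$ tokens link to a root $z$.
- There is a node for each bundle. It links to the token of its list and to the tokens of all edges with an endpoint in the bundle.
- There is a set $Z$ of *ballast* nodes, containing $z$. In the *sparse version*, $|Z|=M^2$ and every node of $Z$, including $z$, links to $z$. In the *dense version*, $Z$ is a complete directed graph without loops on $M+1$ nodes.

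The sparse version is a citation matrix whose out-degrees lie between $1$ and $m$.

**Proposition 3.1.** *Consider any of the three criteria in the sparse version, or WNCut in the dense version.*

*(i) If $\mathrm{val}_k\ge1$, then $OPT\le Km/\mathrm{val}_k$.*

*(ii) Every clustering with at least $h+1$ clusters has $WCut\ge \dfrac1{m(k\,\mathrm{val}_h+2)}$.*

*Proof.* (i) Let the independent set $I$ attain $y=\mathrm{val}_k$. For $j\le k$, let $C_j$ consist of the token of list $j$, the tokens of the edges that meet $I\cap V_j$, and the bundles of list $j$ contained in $I$. These sets are disjoint because $I$ is independent. Each has volume at least $y$, and the only links leaving them go from tokens to $z$.

The remaining nodes form $C_K$. It contains $Z$, so its volume is at least $M^2$. The links leaving it start at bundles, so there are at most $kMm$ of them. Every link has weight at most $1$, and $y\le M$. Hence $WCut\le m/y+km/M\le Km/y$.

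(ii) Call a cluster *central* if it contains $z$ (sparse version) or more than half of $Z$ (dense version). At most one cluster is central. Let $C$ be any other cluster, and let $o$ be the number of links leaving it. Every node has a path to $z$, and in the dense version to all of $Z$, so $o\ge1$. Call a bundle in $C$ *closed* if all its links stay in $C$, and let $e$ be the number of closed bundles. We claim that
$$\frac{\mathrm{out}(C)}{T(C)}\ge\frac1{m(e+2)}.\tag{3.2}$$

In the sparse version, each node of $C$ other than a closed bundle has a link leaving $C$. Thus $|C|\le o+e\le o(e+1)$. Under each criterion the left side of (3.2) is at least $o/(m|C|)$, and the claim follows.

In the dense version, each ballast node and each non-closed bundle in $C$ sends at least a $1/m$ fraction of its links out of $C$. These nodes have total volume at most $mo$. Tokens contribute at most $m$, and closed bundles at most $me$. Thus $T(C)\le mo(e+2)$, which proves (3.2).

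Now take $h$ non-central clusters, and suppose each has $e>k\,\mathrm{val}_h$. For each of them choose a list that supplies more than $\mathrm{val}_h$ of its closed bundles. The cluster contains the token of that list, so the $h$ chosen lists are distinct.

Let $I$ be the union, over the $h$ clusters, of the closed bundles from the chosen list. An edge of $\Gamma$ inside $I$ would join two different parts, so its token would lie in two different clusters. Hence $I$ is independent, which contradicts the definition of $\mathrm{val}_h$. So one of the clusters has $e\le k\,\mathrm{val}_h$, and (3.2) applies. ∎

**3.2 A gap for systems.** We use two published results. The first is Håstad's theorem on amortized free bits with perfect completeness [10], stated for the graph of [8]. The normalizations are obtained by repeating the verifier and duplicating vertices.

> **(PCP)** For every $a>0$ there are a constant $\sigma\in(0,1/9]$ and an integer $F\le\sigma^{-a}$ for which the following is NP-hard. Given a graph $J$ partitioned into $Q$ cliques of size $F$, with $Q$ a power of two, decide whether its independence number is $Q$ or at most $\sigma Q$.

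The second is Zuckerman's disperser [22].

> **(Disp)** For every $\eta>0$ there is $c=c(\eta)$ with the following property. For every constant $s\in(0,1/3]$ and every large power of two $L$, one can compute in time $\mathrm{poly}(L)$ a map $\Phi:[L]\times[t]\to[Q']$ such that $|\Phi(X\times[t])|\ge sQ'$ whenever $|X|\ge L^\eta$. Here $Q'=L^{\Omega(1)}$ is a power of two and $t\le c\log L/\log(1/s)$.

Reducing the values of $\Phi$ modulo a smaller power of two preserves this property.

**Proposition 3.2.** *For every $\eta\in(0,1/5)$ there is $h$ such that the following is NP-hard for every fixed $k\ge h$. Given a system with $m\le M^\eta$, decide whether $\mathrm{val}_k\ge M^{1-\eta}$ or $\mathrm{val}_h\le M^{2\eta}$.*

*Proof.* Take $c$ from (Disp), and apply (PCP) with $a=\eta/(2c)$. Put $s=3\sigma\le\sqrt\sigma$ and $h=\lceil F/\sigma\rceil$.

Let each $V_j$ be a copy of the vertex set of $J$. In $\Gamma$, join $u\in V_i$ to $v\in V_j$ when $i\ne j$ and $uv$ is an edge of $J$. Choose $L$, polynomial in the size of $J$, so that $Q'\ge Q$ and $L^\eta\ge m$. Reduce $\Phi$ modulo $Q$, so that its values name cliques of $J$.

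For each $x\in[L]$, list $j$ contains the $F^t$ bundles obtained by choosing one vertex from each of the cliques $\Phi(x,1),\dots,\Phi(x,t)$ of $V_j$. Thus $M=LF^t$, and
$$F^t\le\sigma^{-at}\le L^{2ac}=L^\eta .$$

Suppose $J$ has an independent set that meets every clique. Its $k$ copies form an independent set of $\Gamma$, which contains a bundle for every $x$ in every list. Hence $\mathrm{val}_k\ge L\ge M^{1-\eta}$.

Suppose instead that the independence number of $J$ is at most $\sigma Q$. Let $I$ be independent in $\Gamma$, fix any $h$ parts, and regard the corresponding sets $I_j=I\cap V_j$ as sets of vertices of $J$.

The vertices lying in at least two of the $I_j$ form an independent set of $J$. Indeed, for two such vertices $u,v$ we can choose $i\ne j$ with $u\in I_i$ and $v\in I_j$. Every other vertex is counted at most once, so
$$\sum_j|I_j|\le FQ+h\sigma Q\le2h\sigma Q .$$
Some $I_j$ therefore meets at most $2\sigma Q<sQ$ cliques. By (Disp), there are fewer than $L^\eta$ values of $x$ for which $I_j$ meets all the cliques $\Phi(x,\cdot)$. So $I$ contains at most $L^\eta F^t\le M^{2\eta}$ bundles of list $j$. ∎

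*Proof of Theorem 2.1(b).* Put $K_0=h+1$. By Propositions 3.1 and 3.2, it is NP-hard to distinguish
$$OPT\le KM^{2\eta-1}\qquad\text{from}\qquad OPT\ge M^{-3\eta}/(K+1).\tag{3.3}$$
The gap is $\Omega(M^{1-5\eta})$. In the sparse version, $n$ and $N$ are both $\Theta(M^2)$. Taking $\eta$ small proves the claim. ∎

The proof has three further consequences.

First, the dense version has $n=\Theta(M)$. So *WNCut* is NP-hard to approximate within $n^{1-\varepsilon}$, even on 0/1 matrices.

Second, the lower bound in (3.3) holds for all clusterings with at least $K_0$ clusters. The hardness therefore persists if the algorithm may return as few as $K_0$ clusters, however large the constant $K$ is.

Third, take the average cut in the sparse version and replace $A$ by $A+A^T/M$. The new matrix satisfies $A_{ij}\le\beta A_{ji}$ with $\beta=M$. Cuts only increase, so Proposition 3.1(ii) still holds. In part (i), the cuts of $C_1,\dots,C_k$ increase by at most $km$ in total, and that of $C_K$ by at most $m/M$. The bound in (i) thus at most doubles, and ratio $\beta^{1-\varepsilon}$ is NP-hard.

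**3.3 Few clusters.** For small $K$ we choose the bundles at random, as in the graph products of [3].

**Proposition 3.3.** *Fix $k\geq2$ and $0<\rho<\alpha<1$, and let $\theta=1-\log\alpha/\log\rho$. Suppose that for $k$-partite graphs with parts of equal size it is NP-hard to distinguish these cases:*

- *some independent set contains at least an $\alpha$ fraction of every part;*
- *every independent set contains at most a $\rho$ fraction of some part.*

*Then for every fixed $K\ge k+1$ and $\varepsilon>0$, a polynomial time algorithm with ratio $N^{\theta/2-\varepsilon}$ on citation matrices, for any of the three criteria, implies $NP\subseteq BPP$.*

*Proof.* Let $u=|V(\Gamma)|+m$, $t=\lceil C\log u\rceil$ and $M=\lceil u\rho^{-t}\rceil$. For any $\eta>0$, a large constant $C$ ensures $u\le M^\eta$. Form each bundle of list $j$ from $t$ independent uniform vertices of $V_j$.

In the first case, the expected number of bundles of each list inside the independent set is at least $\alpha^tM\ge\max\{u,M^\theta\}$. By the Chernoff bound, $\mathrm{val}_k\ge M^\theta/2$ with probability at least $1-ke^{-u/8}$.

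In the second case, each independent set has a list for which this expectation is at most $\rho^tM\le2u$. The count reaches $12u$ with probability at most $2^{-12u}$. There are at most $2^u$ independent sets, so $\mathrm{val}_k\le12u$ with high probability.

If $K>k+1$, add parts that consist of one isolated vertex, each with a list of $M$ copies of that vertex. Proposition 3.1 now gives a gap $\Omega(M^{\theta-3\eta})$, with $N=\Theta(M^2)$. ∎

*Proof of Theorem 2.1(c).* There are constants $\alpha>\rho$ for which the following is NP-hard: given a properly 3-colored graph on $\nu$ vertices, decide whether its independence number is at least $\alpha\nu$ or at most $\rho\nu$. To see this, apply the textbook reduction to gap 3SAT with five occurrences per variable [7], and subdivide every edge twice. The subdivision makes the graph 3-colorable and raises the independence number by the original number of edges.

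Three disjoint copies of this graph, with the colors rotated cyclically, satisfy the hypothesis of Proposition 3.3 for $k=3$. This proves the statement for $K\ge4$.

For $k=2$ we use [13, Lemma 9]. Under the Small Set Expansion Hypothesis, for every small $\rho>0$, it is NP-hard to decide whether a bipartite graph with sides of size $\nu$ has a biclique with sides $(1/2-\rho)\nu$ or has none with sides $\rho\nu$. The bipartite complement satisfies the hypothesis with $\alpha=1/2-\rho$, and $\theta\to1$ as $\rho\to0$. ∎

## 4 Minimizing *WCut* by minimum cuts

The algorithm finds the large clusters from $A+A^T$ and the small ones from directed minimum cuts. A penalty term prevents the small clusters from using up the large ones. We begin with the two subroutines.

**4.1 Large clusters.** Räcke [16] (see also [19, Chapter 15]) computes in polynomial time a distribution over polynomially many edge-weighted trees $\tau$ on $[n]$, whose cut functions satisfy
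$$\delta(S)\le\delta_\tau(S)\ \text{ for every }\tau,\qquad \mathbb E\,\delta_\tau(S)\le\gamma\,\delta(S)$$
for all $S$. Here $1\le\gamma=O(\log n)$.

**Proposition 4.1.** *Fix $d$, and let $r_j>0$ and $a_j\ge0$ be given for $j\le d$. Suppose some partition has $T(X_j)\ge r_j$ for all $j$. In polynomial time one can find a partition with $T(Y_j)\ge r_j/2$ for all $j$, such that $\sum_ja_j\delta(Y_j)\le\gamma\sum_ja_j\delta(X_j)$ for every such $X$.*

*Proof.* Put $t_{ij}=\min\{n,\lfloor2nT_i/r_j\rfloor\}$. Then
$$T(S)\ge r_j\ \Longrightarrow\ \sum_{i\in S}t_{ij}\ge n\ \Longrightarrow\ T(S)\ge r_j/2 .$$
On each tree, minimize $\sum_ja_j\delta_\tau(Y_j)$ subject to the middle condition for every $Y_j$. This is done by dynamic programming, where the state of a subtree is the label of its root and the $d$ partial sums. Return the best solution over all trees, or report failure if there is none. Räcke's two inequalities give the bound. ∎

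This already gives the first row of Table 1. If $A$ is symmetric, or $A=\Pi P$ for a chain $P$ with stationary distribution on the diagonal of $\Pi$, then $\mathrm{out}(S)=\delta(S)/2$. Take $d=K$ and $a_j=1/r_j$, and try all powers of two $r_j\in[1,N]$. The choice with $r_j\le T(C_j)<2r_j$ for an optimal clustering gives ratio $4\gamma$.

It also gives the last row. If $A_{ij}\le\beta A_{ji}$, passing to $A+A^T$ multiplies every $WCut$ by a factor between $1$ and $1+\beta$.

**4.2 Small clusters.** Call $g$ a *cut function* if $g(S)$ is the capacity of the arcs leaving $S\subseteq[n]$ in a network on $[n]$ and one extra sink node. Non-negative combinations of $\mathrm{out}(S)$, $\mathrm{in}(S)$ and $T(S\cap X)$ are cut functions.

For cut functions $g_1,g_2$, one minimum cut computation minimizes $g_1(S_1)+g_2(S_2)$ over disjoint sets, with any prescribed nodes included or excluded. To see this, let $x$ be the indicator of $S_1$ and $y$ the indicator of the complement of $S_2$. An arc $uv$ costs a multiple of $(x_u-x_v)_+$ in $g_1$ and of $(y_v-y_u)_+$ in $g_2$. Disjointness is the condition $x\le y$, which arcs of infinite capacity enforce.

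**Proposition 4.2.** *Given a cut function $g$ and $p\le n$, one can find in polynomial time $p$ disjoint nonempty sets whose total $g$-value is at most twice the minimum.*

*Proof.* Start from the empty family. A move either adds a nonempty set disjoint from all members, or replaces one member by two disjoint nonempty subsets of it. Make $p$ moves, each time choosing the one that increases the total least. This takes polynomially many minimum cuts.

Let $O_1,\dots,O_p$ be optimal, in increasing order of $g$. Before move $j$ the family has $j-1$ members. If one of $O_1,\dots,O_j$ misses all of them, it can be added. Otherwise two of these sets, $O$ and $O'$, meet the same member $S$.

An arc leaving $S\cap O$ either leaves $O$, or leaves $S$ from a node of $O$. The same holds for $O'$, and $O\cap O'=\emptyset$. Hence
$$g(S\cap O)+g(S\cap O')\le g(S)+g(O)+g(O').$$
In both cases move $j$ increases the total by at most $2g(O_j)$. ∎

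**4.3 The algorithm.** We have $OPT=0$ exactly when the graph of $A+A^T$ has at least $K$ components, and this case is trivial. Otherwise $OPT$ lies between $A_{\min}/N$ and $\sum_{ij}A_{ij}$, where $A_{\min}$ is the least positive entry. We try all powers of two in this range, rounded up, and keep the best valid clustering. We may thus assume that we know $\lambda$ with $OPT\le\lambda\le2\,OPT$.

**Algorithm 4.1.**

Input: $A,T,K,\lambda$. Put $r=\lceil\sqrt{\gamma N/K}\rceil$, $b=12Kr$ and $R=Kb$.

1. Start with the single *piece* $[n]$. Apply Proposition 4.1 inside each piece, with $d=2$, $r_1=r_2=r$ and $(a_1,a_2)=(1,0)$. If it returns a split of some piece that cuts links of total weight at most $\gamma N\lambda$, perform that split. Repeat until there are $K$ pieces or no such split is returned.
2. If there are $K$ pieces, output them.
3. Otherwise let $X_1,\dots,X_q$ be the pieces of volume at least $b$, and let $X$ be their union. Apply Proposition 4.2 with $p=K-q$ to
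$$g(S)=\frac{\mathrm{out}(S)}R+\frac{\mathrm{in}(S)}N+\lambda\frac{T(S\cap X)}{Kr}.\tag{4.4}$$
Call the resulting sets $S_1,\dots,S_p$, and their union $U$.
4. Output the sets $S_j$ and $X_l\setminus U$. Add all remaining nodes to $X_1\setminus U$ if $q\ge1$, and to the $S_j$ of largest volume if $q=0$.

*Proof of Theorem 2.1(a).* Let $C_1,\dots,C_K$ be optimal. Then
$$\sum_k\mathrm{in}(C_k)=\sum_k\mathrm{out}(C_k)\le N\lambda.\tag{4.5}$$
So every union of optimal clusters has $\delta\le N\lambda$.

The links between different pieces have total weight at most $K\gamma N\lambda$. If the algorithm stops in step 2, every piece has volume at least $r/2$, and $WCut\le2K\gamma N\lambda/r$.

Suppose it reaches step 3. Then no piece has a split of weight at most $N\lambda$ in which both sides have volume at least $r$. We claim that each $X_l$ has an *owner*, meaning an optimal cluster $C$ with $T(X_l\setminus C)<r$.

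If some $C$ has $T(C\cap X_l)\ge r$, it must be an owner, since otherwise it would give such a split. If there is no such $C$, some union of optimal clusters has volume in $[r,2r)$ inside $X_l$. The rest of $X_l$ has volume more than $b-2r\ge r$, which again gives such a split. This proves the claim.

Fix one owner for each $X_l$, and choose $p=K-q$ optimal clusters other than these. Together they have volume less than $r$ in each $X_l$, and less than $b$ in each other piece. Thus their total volume in $X$ is at most $Kr$, and each has volume at most $R$. With (4.5), it follows that each of the three terms of (4.4) sums to at most $\lambda$ over these clusters.

Proposition 4.2 now gives $\sum_jg(S_j)\le6\lambda$. Therefore
$$\sum_j\mathrm{out}(S_j)\le6R\lambda,\qquad\sum_j\mathrm{in}(S_j)\le6N\lambda,\qquad T(U\cap X)\le6Kr=b/2 .$$
Each $X_l\setminus U$ retains volume at least $b/2$, so the output has exactly $K$ nonempty clusters. The sets $S_j$ that are output unchanged have volume at least $1$, and contribute at most $6R\lambda$.

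If $q\ge1$, a link leaving one of the other $q$ clusters either enters $U$ or joins two different pieces. These clusters contribute at most
$$\frac{(K\gamma+6)N\lambda}{b/2}\le\frac{\gamma N\lambda}r .$$
If $q=0$, the enlarged cluster has volume at least $N/K$, and every link leaving it enters another $S_j$. It contributes at most $6K\lambda$.

In all cases,
$$WCut\le\Big(72K^2r+\frac{2K\gamma N}r+6K\Big)\lambda=O\big(K^{3/2}\sqrt{\gamma N}\big)\,OPT.\qquad∎$$

For weighted matrices, $N$ can be much larger than $n^2$. The following bound covers that case and completes Table 1.

**Proposition 4.3.** *For fixed $K$ and arbitrary $T$, ratio $2Kn$ is achievable in polynomial time.*

*Proof.* Guess the heaviest node $c_k$ of each optimal cluster $C_k$, with $c_1$ heaviest overall. Put
$$g_k(S)=\mathrm{out}(S)/T_{c_k}+\mathrm{in}(S)/T_{c_1}.$$
Since $T(C_k)\le nT_{c_k}$, $N\le nT_{c_1}$ and $\sum_k\mathrm{in}(C_k)\le N\cdot OPT$, we have $\sum_kg_k(C_k)\le2n\,OPT$.

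For each pair $\{k,l\}$, find disjoint sets $S_{kl}\ni c_k$ and $S_{lk}\ni c_l$ that minimize $g_k(S_{kl})+g_l(S_{lk})$. The sets $S_k=\bigcap_{l\ne k}S_{kl}$ are disjoint, and $c_k\in S_k$. An arc leaving $S_k$ leaves some $S_{kl}$, so
$$\sum_kg_k(S_k)\le(K-1)\sum_kg_k(C_k).$$
Output $S_2,\dots,S_K$ and the complement of their union. The complement contains $c_1$, and its outgoing links enter $S_2,\dots,S_K$. Hence $WCut\le\sum_{k\ge2}g_k(S_k)$. ∎

## 5 Two clusters

For $K=2$ there is only one small cluster, and the competition exploited in Section 3 disappears. The small cluster can be located by flows: its nodes must share the few arcs that leave it, so one of those arcs identifies many of them.

**Proposition 5.1. (The cube root lemma)** *Let $g$ be a cut function, $w_i\ge0$ node weights, $B>0$ and $G=\lceil n^{1/3}\rceil$. Suppose some set $S^*$ has $w(S^*)\ge1$ and $g(S^*)\le B$. Then one can find in polynomial time a set $S$ with $w(S)>0$ and*
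$$g(S)\le4GB\min\{w(S),1\}.\tag{5.6}$$

*Proof.* Suppose a vector $p\ge0$ satisfies
$$p(S^*)\ge1,\qquad p_i\le2Gw_i\ \text{ for all }i,\qquad p([n])\le2G.\tag{5.7}$$
Minimize $g(S)-Bp(S)$ over sets with $w(S)>0$, using at most $n$ minimum cuts. The value at $S^*$ is at most $0$, so the minimizer has $g(S)\le Bp(S)$ and satisfies (5.6). It therefore suffices to list polynomially many vectors, one of which satisfies (5.7).

Call node $i$ *heavy* if $w_i\ge1/G$, *light* if $w_i\le1/G^2$, and *medium* otherwise. If $S^*$ contains a heavy node, the indicator vector of that node satisfies (5.7). If the light nodes of $S^*$ have weight at least $1/2$, take $p=2w$ on all light nodes and $p=0$ elsewhere. Then $p([n])\le2n/G^2\le2G$, and (5.7) holds.

In the remaining case the medium nodes of $S^*$ have weight at least $1/2$. All medium nodes together weigh at most $n/G\le G^2$. Divide them into at most $2G^2$ groups, each of weight at most $2$. For each group $H$ separately, try to send $2GBw_i$ units of flow from every $i\in H$ to the sink simultaneously.

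If this fails, the max-flow min-cut theorem gives a set $S$ with $g(S)<2GB\,w(S\cap H)$. This set has $w(S)>0$ and satisfies (5.6).

Otherwise decompose each group's flow into paths. Let $x_i(e)$ be the flow from $i$ on the arc $e$, whose capacity is $c_e$. Then
$$x_i(e)\le c_e,\qquad\sum_ix_i(e)\le2G^2c_e .$$
The nodes of $S^*$ send at least $GB$ units in total. All of this flow crosses the arcs leaving $S^*$, whose total capacity is at most $B$. Hence some arc with $c_e>0$ has $\sum_{i\in S^*}x_i(e)\ge Gc_e$.

For that arc put $p_i=x_i(e)/(Gc_e)$ on medium nodes, and $p_i=0$ elsewhere. Then $p(S^*)\ge1$ and $p([n])\le2G$. Also $p_i\le1/G\le Gw_i$ for medium $i$. So trying every arc finds a vector satisfying (5.7). ∎

*Proof of Theorem 2.1(d), the algorithm.* Let $S^*$ be the optimal cluster of smaller volume. Guess $\lambda$ as before, and guess a power of two $v$ with $v\le T(S^*)<2v$.

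Suppose $v>N/(32G)$. Apply Proposition 4.1 with $r_1=r_2=v$ and $(a_1,a_2)=(1,0)$. Since $\delta(S^*)\le N\lambda$, the result has $WCut\le2\gamma N\lambda/v\le64\gamma G\lambda$.

Suppose $v\le N/(32G)$. Apply Proposition 5.1 with $w=T/v$, $B=2\lambda$ and
$$g(S)=\frac{\mathrm{out}(S)}{2v}+\frac{\mathrm{in}(S)}N+\lambda\frac{T(S)}{2v}.$$
The hypothesis holds because $g(S^*)\le OPT+\lambda$. By (5.6), the resulting set satisfies
$$\frac{\mathrm{out}(S)}{T(S)}\le16G\lambda,\qquad \mathrm{in}(S)\le8GN\lambda,\qquad T(S)\le16Gv\le N/2 .$$
So $S$ and its complement have $WCut\le32G\lambda$. ∎

*Proof of Theorem 2.1(d), the hardness.* Manurangsi [12] proved the following under the Exponential Time Hypothesis, for some constant $c_0$. Given a graph $J$ on $\nu$ vertices and $2\le\ell\le\nu$, no polynomial time algorithm decides whether $J$ has an $\ell$-clique or every $\ell$ vertices span at most $\binom\ell2/\chi$ edges, where $\chi=\nu^{1/(\log\log\nu)^{c_0}}$. We may assume that $J$ has an edge, so that $\chi\le\ell^2$ in the second case.

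Create a node for each vertex and each edge of $J$. Add $\nu^2$ *followers*, and $\nu^2\ell^2$ ballast nodes including a root $z$. Edge nodes link to their two endpoints, and followers link to all vertex nodes. All nodes except edge nodes link to $z$. Then $n\le2\nu^2\ell^2$. We use the average cut.

If $J$ has an $\ell$-clique, let $S$ consist of its vertices and edges. Then $|S|\ge\ell^2/2$, $\mathrm{out}(S)=\ell$ and $\mathrm{in}(S)\le2\ell\nu^2$. So $OPT\le4/\ell$.

In the second case, let $S$ be the cluster not containing $z$. Suppose it has $u$ vertex nodes, and $e$ edge nodes with both endpoints in $S$. With $o=\mathrm{out}(S)$, we have $o\ge\max\{u,1\}$ and $|S|\le o+e$.

If $e\le o$, then $WCut\ge1/2$. Otherwise $o<e\le\nu^2/2$, so at least half of the followers lie outside $S$. Thus $\mathrm{in}(S)\ge u\nu^2/2$, and
$$WCut\ge\frac u{2e}+\frac u{4\ell^2}.$$
If $u\le\ell$, then $e\le\min\{u^2,\ell^2/\chi\}\le u\ell/\sqrt\chi$. If $u>\ell$, averaging over $\ell$-subsets gives $e\le u^2/\chi$, and we apply the inequality of arithmetic and geometric means. In every case $WCut\ge\sqrt\chi/(2\ell)$.

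The gap is $\sqrt\chi/8$, and $n$ is polynomial in $\nu$. ∎

## 6 Relationship with other work

The criterion (2.1), its spectral lower bound and the NP-hardness of exact minimization are from [14]. We know of no earlier approximation guarantee or polynomial hardness factor for general weights. Theorem 2.1(b) also limits every possible strengthening of the spectral bound. Unless P = NP, any lower bound on $OPT$ that is computable in polynomial time falls short by a factor $N^{1/2-\varepsilon}$ on some citation matrices.

Earlier positive results concern other objectives. Chung [5] and Zhou et al. [21] use stationary weights, which make inflow equal to outflow. Agarwal et al. [1] approximate the directed sparsest cut within $O(\sqrt{\log n})$, and Lau, Tung and Wang [11] prove Cheeger inequalities for directed conductance. These last two objectives may count either direction of a cut, whereas (2.1) prescribes the direction that leaves each cluster.

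Earlier negative results for directed cuts rely on extra constraints or demands. Examples are directed bisection [9], balanced acyclic bipartition [15], and sparsest cut with arbitrary demand pairs, which is hard within $2^{\log^{1-\varepsilon}n}$ [6]. Like our reduction for $K=2$, that of [15] starts from [12].

Our main reduction takes from [22] the combination of free bits and dispersers. What it adds is the directed graph of Section 3.1 and the counting argument that handles a constant number of competing clusters. Greedy splitting, used in Proposition 4.2, goes back to [17, 20]. The problem of finding two disjoint sets with small directed cuts is known as the double cut problem; see [2].

Proposition 5.1 also yields ratio $O(n^{1/3}\log n)$ for minimizing a directed cut function subject to $|S|\ge k$. Guess $B$, and apply the proposition repeatedly with weight $1/k'$ on each unselected node, where $k'$ nodes are still needed. The union of the resulting sets costs at most $4GB\sum_{j\le k}1/j$.

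The best earlier bound we know for this problem is $\tilde O(\sqrt n)$, from the algorithm of Svitkina and Fleischer for general submodular functions [18]. For the special case of Minimum $k$-Union, Chlamtáč, Dinitz and Makarychev [4] obtain exponent $1/4+\varepsilon$. Guessing an arc and keeping the nodes whose flow uses it is a flow version of the first step of their algorithm.

## 7 Conclusions and Future Work

Although directed and undirected weighted cuts have similar relaxations, their approximability differs by a polynomial factor. The choice of node weights decides the exponent of $n$: it is $0$ for stationary weights, $1/2$ for uniform weights and $1$ for out-degree weights. These are worst-case statements. They show that a better guarantee for spectral clustering under the last two weightings must use properties of the data.

Three questions are not settled here. For a given small $K\ge3$, our sharp exponent relies on the Small Set Expansion Hypothesis. For $K=2$, we show that the exponent of $n$ is at most $1/3$, but do not determine it. Finally, we do not know whether the factor $K^{3/2}$ in Theorem 2.1(a) can be removed.

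## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[2] K. Bérczi, K. Chandrasekaran, T. Király, E. Lee, and C. Xu. Global and fixed-terminal cuts in digraphs. arXiv:1612.00156, 2016.

[3] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation*, 96, 1992.

[4] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. In *SODA*, 2017.

[5] F. Chung. Laplacians and the Cheeger inequality for directed graphs. *Annals of Combinatorics*, 9, 2005.

[6] J. Chuzhoy and S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *Journal of the ACM*, 56, 2009.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45, 1998.

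[8] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43, 1996.

[9] U. Feige and O. Yahalom. On the complexity of finding balanced oneway cuts. *Information Processing Letters*, 87, 2003.

[10] J. Håstad. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182, 1999.

[11] L. C. Lau, K. C. Tung, and R. Wang. Cheeger inequalities for directed graphs and hypergraphs using reweighted eigenvalues. In *STOC*, 2023.

[12] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *STOC*, 2017.

[13] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581, 2017.

[14] M. Meilă and W. Pentney. Clustering by weighted cuts in directed graphs. In *SIAM International Conference on Data Mining*, 2007.

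[15] D. Pasadakis, R. S. Steiner, P. A. Papp, T. Böhnlein, and A.-J. N. Yzelman. Symmetry-breaking symmetry in directed spectral partitioning. arXiv:2508.16173, 2025.

[16] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[17] H. Saran and V. V. Vazirani. Finding $k$ cuts within twice the optimal. *SIAM Journal on Computing*, 24, 1995.

[18] Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.

[19] D. P. Williamson and D. B. Shmoys. *The Design of Approximation Algorithms*. Cambridge University Press, 2011.

[20] L. Zhao, H. Nagamochi, and T. Ibaraki. Greedy splitting algorithms for approximating multiway partition problems. *Mathematical Programming*, 102, 2005.

[21] D. Zhou, J. Huang, and B. Schölkopf. Learning from labeled and unlabeled data on a directed graph. In *ICML*, 2005.

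[22] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 3:103–128, 2007.
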